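# Exact exponential rates for pattern-matrix learning in regularly communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note deals with finite Markov decision processes whose unknown transition matrix is regularly communicating and which start in the communicating class. Iki, Horiguchi, Yasuda and Kurano showed that nearly average-optimal policies can find this class with probability one. We determine how fast the probability of not having found it can decay.

For an arbitrary set of such matrices, we give a necessary and sufficient condition for one policy to attain prescribed average rewards and prescribed decay exponents, both taken at the worst initial state in the class. Suppose that every state has $A\ge2$ actions and that the known rewards lie in $[0,1]$. Then one policy is $\varepsilon$-optimal for all the matrices and secures the fraction $\min\{\varepsilon/d,\,1/(d+1)\}$ of the exponent available when the matrix is known. Here $d=(m-1)(A-1)$, and $m\ge2$ is the unknown size of the class. An example shows that this fraction cannot be increased. We also obtain the sharp constant for concave regret budgets that are superlogarithmic and sublinear.

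**Keywords:** adaptive Markov decision processes, pattern-matrix learning, regularly communicating case, error exponent, approachability.

## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [11] studied adaptive Markov decision processes (MDPs) with one communicating class and an absolutely transient class, the decomposition being unknown. Their pattern-matrix learning algorithm finds the communicating class by visiting all of its states, and yields a sequence of nearly average-optimal policies.

Their basic estimate is the following [11, Lemmas 2.2 and 2.3]. Let $N$ be the number of states and $\delta$ the least positive transition probability in the class. Suppose every action has probability at least $\varepsilon_t$ at time $t$, with $\varepsilon_t$ decreasing. Then the process stays in a given proper subset of the class up to time $t$ with probability at most
$$\exp\Big(-\delta^N\sum_{1\le l\le t/N}\varepsilon_{lN}^N\Big).\tag{1.1}$$
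For the schedule $\varepsilon_t\asymp t^{-1/N}$ of their experiment, this is only a negative power of $t$.

Here we find the asymptotically best replacement for (1.1) over all policies, together with its cost in reward. Theorem 3.1 characterizes the attainable combinations of average rewards and exponents. Theorem 4.1 derives the fraction stated in the abstract. Theorem 4.2 treats sublinear regret budgets when every state has at least two actions, and Theorem 4.3 shows that both constants are sharp. The positive results are asymptotic: we claim no bound on lower-order terms or on computing time.

Among related works, [1, Appendix D.2] shows that forced exploration at a rate $t^{-\alpha}$ with $\alpha>1/(N-1)$ can fail. In [17], an unknown communicating MDP of diameter $D$ is covered with high probability in $\tilde O(D^{3/2}N^2A)$ steps; bounds of this kind do not identify the exponent. Invariant measures and relative entropy describe the optimal logarithmic regret in [4, 5], and exponents for selecting a wrong policy are studied in [10]. Necessary conditions of the same form as ours occur in fixed-sample testing and best-arm identification [13, 14], where they are not shown to be sufficient in general. For comparisons with an informed sampler in that setting, see [7]. The main point of Theorem 3.1 is that, for pattern learning, the condition is also sufficient.

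We now fix the notation. Let $S=\{1,\dots,N\}$, let $A(i)$ be the finite action set at $i$, and let $r(i,a)\in[0,1]$ be a known reward. The state and action at time $t$ are $X_t$ and $\Delta_t$. Policies may be randomized and history dependent.

For a transition matrix $q=(q_{ij}(a))$, a *communicating class* is a set which is closed under all actions and in which every state leads to every other. The matrix is *regularly communicating* if it has a communicating class $\bar E(q)$ which is entered with probability one from every state under every policy. Let $Q^*$ be the set of these matrices, where we also allow $\bar E(q)=S$. Membership in $Q^*$ and the set $\bar E(q)$ depend only on the support of $q$. As in [11], the process starts in $\bar E(q)$.

Put $E_t=\{X_0,\dots,X_t\}$. The pattern is found at time $\sigma=\min\{t:E_t=\bar E(q)\}$. For $\emptyset\ne E\subsetneq\bar E(q)$, define
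$$\psi(q|\pi)=\min_{i\in\bar E(q)}\liminf_{t\to\infty}\frac1t\,\mathbb E_\pi\Big(\sum_{s<t}r(X_s,\Delta_s)\,\Big|\,X_0=i,q\Big),$$
$$\lambda(q,E|\pi)=\liminf_{t\to\infty}-\frac1t\log\max_{i\in E}P_\pi(E_t\subset E\mid X_0=i,q).$$
By a union bound, $\lambda(q|\pi):=\min_E\lambda(q,E|\pi)$ is the decay exponent of $\max_{i\in\bar E(q)}P_\pi(\sigma>t\mid X_0=i,q)$. The benchmarks for a controller who knows $q$ are
$$\psi(q)=\sup_\pi\psi(q|\pi),\qquad\lambda(q,E)=\sup_\pi\lambda(q,E|\pi),\qquad\lambda(q)=\min_E\lambda(q,E).$$
A policy is *adaptively optimal* if $\psi(q|\pi)=\psi(q)$ for all $q\in Q^*$. The *regret* is
$$R_t(i,q|\pi)=t\psi(q)-\mathbb E_\pi\Big(\sum_{s<t}r(X_s,\Delta_s)\,\Big|\,X_0=i,q\Big).$$

A *local model* on a nonempty $C\subset S$ is a transition matrix $p$ on $C$, with the full action sets $A(i)$, for which $C$ is a communicating class. An example is the restriction $\bar q$ of $q\in Q^*$ to $\bar E(q)$. Let $\operatorname{Inv}(p)$ be the polytope of probability vectors $\mu=(\mu(i,a))_{i\in C,\,a\in A(i)}$ satisfying
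$$\sum_a\mu(j,a)=\sum_{i,a}\mu(i,a)p_{ij}(a)\qquad(j\in C).\tag{1.2}$$
Write $\mu r=\sum\mu(i,a)r(i,a)$. Let $\bar\mu_p\in\operatorname{Inv}(p)$ be the stationary distribution under uniformly random actions; all its entries are positive.

A *kernel* is any nonnegative array $g=(g_{ij}(a))$ on $S$. Its weight under $\pi$ is
$$W_t(i,g|\pi)=\sum\prod_{s<t}\pi_s(a_s|x_0,a_0,\dots,x_s)\,g_{x_sx_{s+1}}(a_s),$$
where the sum is over all histories of $t$ transitions with $x_0=i$. Put $W_t(g|\pi)=\max_iW_t(i,g|\pi)$ and
$$U_gu(i)=\min_a\sum_jg_{ij}(a)u(j).$$
By backward induction, $\min_\pi W_t(i,g|\pi)=U_g^t\mathbf 1(i)$, and one deterministic policy attains this for all $i$. The numbers $\|U_g^t\mathbf 1\|_\infty$ are submultiplicative, so $\rho(g)=\lim_t\|U_g^t\mathbf 1\|_\infty^{1/t}$ exists.

Let $q^E$ be the kernel equal to $q$ for $i,j\in E$ and to zero elsewhere. Its weight is the probability of staying in $E$. Repeating optimal finite-horizon policies gives
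$$\lambda(q,E)=-\log\rho(q^E).\tag{1.3}$$
Let $D(q)$ be the diameter of $\bar E(q)$, that is, the largest optimal expected passage time between two distinct states of the class. The optimal expected exit time $u$ from $E$ satisfies $U_{q^E}u=u-1\le(1-1/D(q))u$ on $E$. Hence
$$\lambda(q,E)\ge-\log(1-1/D(q))>0.\tag{1.4}$$

We use the following known facts. The second is needed only for Theorem 4.2.

**Lemma 1.1** ([15, Chapters 8 and 9], [12, Theorem 4]).

(i) *For $q\in Q^*$ we have $\psi(q)=\max\{\mu r:\mu\in\operatorname{Inv}(\bar q)\}$. There is a function $h$ on $\bar E(q)$ for which the gaps*
$$\Gamma(i,a)=\psi(q)+h(i)-r(i,a)-\sum_jq_{ij}(a)h(j)$$
*are nonnegative. Thus $R_t$ differs from the expected sum of the first $t$ gaps by at most $2\|h\|_\infty$.*

(ii) *For every nonempty $E\subset S$ and $T\ge2$, there is a policy with $R_T(i,q|\pi)\le c(q)\log T$ for all $q\in Q^*$ with $\bar E(q)=E$ and all $i\in E$. The constant $c(q)$ does not depend on $T$.*

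Section 2 collects lemmas on local models. Section 3 gives the algorithm and the characterization, and Section 4 the sharp constants. In Section 5 we evaluate the exponent for the six-state model of [11].

## 2 Preliminary lemmas

This section relates the weights $W_t$ to the polytopes $\operatorname{Inv}(p)$.

Write $p\ll g$ if $p_{ij}(a)>0$ implies $g_{ij}(a)>0$. In that case put
$$I(\mu,p\|g)=\sum_{i,a}\mu(i,a)\sum_jp_{ij}(a)\log\frac{p_{ij}(a)}{g_{ij}(a)},$$
omitting the terms with $p_{ij}(a)=0$. If $g=q$ is a transition matrix, each inner sum is nonnegative, and it vanishes only if the two rows coincide as distributions on $S$. For a local model $p$ on $C$, the relation $p\ll q^E$ means that $C\subset E$ and $p\ll q$.

The first lemma is the usual change of measure.

**Lemma 2.1.** *For every local model $p$ and every policy $\pi$, there is $\mu\in\operatorname{Inv}(p)$ such that, for all $q\in Q^*$ and $E\subsetneq\bar E(q)$,*

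(i) *$\lambda(q,E|\pi)\le I(\mu,p\|q)$ if $p\ll q^E$;*

(ii) *$\psi(q|\pi)\le\mu r$ if $p=\bar q$.*

*Proof.* Run $\pi$ under $p$ from a fixed state $i$ of its class. Let $\mu_t$ be the expected state-action frequencies in the first $t$ steps. They satisfy (1.2) up to an error $1/t$, so a subsequence converges to some $\mu\in\operatorname{Inv}(p)$. This gives (ii). If $p\ll q^E$, Jensen's inequality yields
$$W_t(i,q^E|\pi)\ge\mathbb E_\pi\Big(\prod_{s<t}\frac{q_{X_sX_{s+1}}(\Delta_s)}{p_{X_sX_{s+1}}(\Delta_s)}\,\Big|\,X_0=i,p\Big)\ge e^{-tI(\mu_t,p\|q)}.$$
Passing to the same subsequence gives (i). ∎

The next lemma is a form of the variational principle of risk-sensitive control (cf. [2, 9]). We include a proof, since no irreducibility is available.

**Lemma 2.2.** *If $\rho(g)>0$, there is a local model $p\ll g$ such that $I(\mu,p\|g)\le-\log\rho(g)$ for all $\mu\in\operatorname{Inv}(p)$.*

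*Proof.* For $\xi>0$, Brouwer's theorem gives a probability vector $u_\xi$ and a number $\rho_\xi$ with $U_gu_\xi+\xi\mathbf 1=\rho_\xi u_\xi$. The vector $u_\xi$ is positive and $U_gu_\xi\le\rho_\xi u_\xi$, so $\rho_\xi\ge\rho(g)$. Any limit point $u$ as $\xi\to0$ therefore satisfies $U_gu\ge\rho(g)u$.

On the nonempty set $\{u>0\}$ define the transition matrix
$$p_{ij}(a)=\frac{g_{ij}(a)u(j)}{\sum_lg_{il}(a)u(l)}.$$
The denominator is at least $\rho(g)u(i)>0$. Restrict $p$ to a minimal nonempty closed set; this is a local model. For each of its state-action pairs,
$$\sum_jp_{ij}(a)\log\frac{p_{ij}(a)}{g_{ij}(a)}\le\sum_jp_{ij}(a)\log u(j)-\log u(i)-\log\rho(g).$$
Average with respect to $\mu$. The terms containing $u$ cancel by (1.2). ∎

For $C\subset S$ put
$$d(C)=\sum_{i\in C}(|A(i)|-1).$$
The following is the Minkowski–Radon theorem applied to $\operatorname{Inv}(p)$, with its classical proof by Helly's theorem (cf. [6]). With the number of state-action pairs in place of $d(C)+1$, it is the familiar coverability bound (cf. [18]).

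**Lemma 2.3.** *For every local model $p$ on $C$, there is $\nu\in\operatorname{Inv}(p)$ such that $\nu\ge\mu/(d(C)+1)$ entrywise for all $\mu\in\operatorname{Inv}(p)$.*

*Proof.* Write $d=d(C)$. A linear dependence among the equations (1.2) is a function $v$ with $v(i)=\sum_jp_{ij}(a)v(j)$ for all $i,a$. Such a function is constant, by the maximum principle. Thus (1.2) has rank $|C|-1$, and $\operatorname{Inv}(p)$ lies in an affine space of dimension $d$. The case $d=0$ is now trivial.

Otherwise consider the compact convex subsets
$$K_\mu=\tfrac1{d+1}\mu+\tfrac d{d+1}\operatorname{Inv}(p)\qquad(\mu\in\operatorname{Inv}(p))$$
of $\operatorname{Inv}(p)$. Any $d+1$ of them, say $K_{\mu_0},\dots,K_{\mu_d}$, contain the point $(\mu_0+\dots+\mu_d)/(d+1)$. By Helly's theorem all of them have a common point $\nu$. ∎

The last lemma is needed to control the rewards.

**Lemma 2.4.**

(i) *If local models $p_k$ on $C$ converge to a local model $p$ on $C$, then the distance from any $\mu\in\operatorname{Inv}(p)$ to $\operatorname{Inv}(p_k)$ tends to zero.*

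(ii) *For $\delta,\xi>0$ there is $c\in(0,1]$ with the following property. Let $q\in Q^*$ have all its positive entries at least $\delta$, and let $p\ll q$ be a local model on $C\subset\bar E(q)$ with $I(\bar\mu_p,p\|q)<c$. Then $C=\bar E(q)$, $\|p-\bar q\|_1\le\xi$, and every point of $\operatorname{Inv}(\bar q)$ is within $\ell_1$-distance $\xi$ of $\operatorname{Inv}(p)$.*

*Proof.* (i) By mixing with a small multiple of $\bar\mu_p$, we may assume that $\mu$ is positive. Then $\mu$ is the unique stationary distribution under $p$ of the rule $\gamma(a|i)\propto\mu(i,a)$. By this uniqueness, the stationary distributions of $\gamma$ under $p_k$ converge to $\mu$.

(ii) Otherwise there are counterexamples $p_k,q_k$ with $I(\bar\mu_{p_k},p_k\|q_k)\to0$. Pass to a subsequence along which $C$ and the support of $q_k$ are fixed, $p_k\to p$, $q_k\to q$ and $\bar\mu_{p_k}\to\bar\mu$. Then $q$ has the same support as $q_k$, and $I(\bar\mu,p\|q)=0$.

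Let $F\subset C$ be the set of states charged by $\bar\mu$. All actions at these states are charged, so the rows of $p$ and $q$ agree on $F$. By (1.2), $F$ is closed for $p$, hence for $q$. Therefore $F=C=\bar E(q)$ and $p=\bar q$.

The first two conclusions thus hold for large $k$, so the third must fail: some $\mu_k\in\operatorname{Inv}(\bar q_k)$ is at distance greater than $\xi$ from $\operatorname{Inv}(p_k)$. A limit point of $(\mu_k)$ belongs to $\operatorname{Inv}(p)$ and contradicts (i). ∎

## 3 Optimal learning algorithms

In this section we show that Lemma 2.1 is the only obstruction to fast learning.

Let $G$ be a finite family of kernels. For a nonempty $H\subset G$ and a probability vector $w$ on $H$, define the geometric mean
$$g^{H,w}_{ij}(a)=\begin{cases}\prod_{g\in H}g_{ij}(a)^{w(g)}&\text{if }g_{ij}(a)>0\text{ for all }g\in H,\\0&\text{otherwise.}\end{cases}$$
It is continuous in $w$ on the closed simplex.

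The following likelihood-weighting algorithm has a block length $n$ and a parameter $\alpha>0$. It adapts the idea of Blackwell's approachability theorem [3] (see [16] for Markov systems) and uses multiplicative weights [8].

**LWA$(G,n,\alpha)$:**

1. Set $\ell(g)=1$ for all $g\in G$.
2. Let $H=\{g:\ell(g)>0\}$. If $H$ is empty, use a fixed deterministic policy from now on. Otherwise let $w(g)$ be proportional to $\ell(g)^\alpha$ on $H$.
3. For the next $n$ steps, follow a deterministic policy minimizing the weight $W_n$ of $g^{H,w}$ from the current state.
4. Multiply each $\ell(g)$ by the product of the entries of $g$ along the $n$ observed transitions. Go to step 2.

**Lemma 3.1.** *Let $G$ be a possibly infinite family of kernels whose positive entries all lie in $[e^{-b},e^b]$ for some $b>0$. Suppose that every local model $p$ has some $\mu\in\operatorname{Inv}(p)$ with*
$$I(\mu,p\|g)\ge0\quad\text{for all }g\in G\text{ with }p\ll g.\tag{3.1}$$
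*Then for every $\eta>0$ there are $T\ge1$ and a policy $\pi$ such that $W_T(g|\pi)\le e^{\eta T}$ for all $g\in G$.*

*Proof.* There is a finite subfamily such that each $g\in G$ is entrywise at most $e^{\eta/2}$ times one of its members. So we may assume that $G$ is finite. Since $\eta$ is arbitrary, it then suffices to obtain the bound $e^{4\eta T}$.

If $p\ll g^{H,w}$, then $p\ll g$ for all $g\in H$, and
$$I(\mu,p\|g^{H,w})=\sum_{g\in H}w(g)I(\mu,p\|g).$$
Thus Lemma 2.2 and (3.1) give $\rho(g^{H,w})\le1$. For each $(H,w)$ there is therefore an $n$ with
$$\|U^n_{g^{H,w}}\mathbf 1\|_\infty<e^{\eta n}.\tag{3.2}$$
This inequality persists in a neighbourhood of $w$, and for multiples of $n$. By compactness, one $n$ serves for all $(H,w)$.

Let $\pi$ be LWA$(G,n,\alpha)$ with $\alpha=2\eta/(nb^2)$. Choose $K\ge1$ with $(Ne^b)^n/K\le\eta n$, and define the potential
$$\Phi=K^{|H|}\Big(\sum_{g\in G}\ell(g)^\alpha\Big)^{1/\alpha}.$$
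Once $H$ is empty, $\Phi$ remains zero. Consider a block that starts with $H\ne\emptyset$. Since $\pi$ is deterministic, the outcome of the block is specified by its state sequence $x\in S^n$. Let $g(x)$ be the product in step 4 and $\Phi(x)$ the new potential.

If $g(x)>0$ for all $g\in H$, then $|\log g(x)|\le nb$, and Hoeffding's lemma gives
$$\frac{\Phi(x)}\Phi=\Big(\sum_{g\in H}w(g)g(x)^\alpha\Big)^{1/\alpha}\le e^{\alpha n^2b^2/2}g^{H,w}(x)=e^{\eta n}g^{H,w}(x).$$
By step 3 and (3.2), these ratios sum to at most $e^{2\eta n}$.

For every other $x$, the set $H$ loses a member, so $\Phi(x)/\Phi\le e^{nb}/K$. These ratios sum to at most $\eta n$. Altogether,
$$\sum_x\Phi(x)\le(e^{2\eta n}+\eta n)\Phi\le e^{3\eta n}\Phi.$$

The weight $W_{kn}(i,g|\pi)$ is the sum of $\ell(g)$ over all outcomes of $k$ blocks, and $\ell(g)\le\Phi$. Hence
$$W_{kn}(g|\pi)\le K^{|G|}|G|^{1/\alpha}e^{3\eta kn}.$$
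Take $T=kn$ with $k$ large. ∎

Now let $\mathcal D\subset Q^*$ be arbitrary. Prescribe rewards $\varphi(q)\in[0,1]$ and exponents $\theta(q,E)\in[0,\infty]$ for $q\in\mathcal D$ and $\emptyset\ne E\subsetneq\bar E(q)$. No regularity of $\varphi$ or $\theta$ is assumed.

**Condition (A).** Every local model $p$ has some $\mu\in\operatorname{Inv}(p)$ such that, for all $q\in\mathcal D$ and all $E$,
$$I(\mu,p\|q)\ge\theta(q,E)\ \text{ if }p\ll q^E,\qquad\mu r\ge\varphi(q)\ \text{ if }p=\bar q.$$

**Theorem 3.1.** *Condition (A) is necessary and sufficient for the existence of one policy $\pi$ with*
$$\psi(q|\pi)\ge\varphi(q),\qquad\lambda(q,E|\pi)\ge\theta(q,E)$$
*for all $q\in\mathcal D$ and all nonempty $E\subsetneq\bar E(q)$.*

*Proof.* Necessity is Lemma 2.1. We prove sufficiency in three steps.

*Step 1: a robust form of Condition (A).* Fix an integer $k\ge1$, and put $\eta=1/k$ and $\theta_k=\min\{\theta,k\}$. Let $\mathcal D_k$ consist of the members of $\mathcal D$ whose positive entries are all at least $\eta$.

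On $\{p\ll q\}$, the function $I(\mu,p\|q)$ is uniformly continuous in $(\mu,p)$, uniformly over $q\in\mathcal D_k$. Choose $0<\xi\le\eta^2/3$ so that changing each of $\mu$ and $p$ by at most $\xi$ in $\ell_1$ changes $I$ by at most $\eta/2$. Take $c$ from Lemma 2.4(ii) with $\delta=\eta$, and put $s=\xi c$.

Fix a local model $p$ on $C$. Call $q\in\mathcal D_k$ *relevant* if $C\subset\bar E(q)$ and $p\ll q$. Call it *near* if in addition $I(\bar\mu_p,p\|q)<c$. We claim that some $\mu'\in\operatorname{Inv}(p)$ satisfies
$$I(\mu',p\|q)\ge\theta_k(q,E)-\eta/2\qquad(q\text{ relevant},\ C\subset E\subsetneq\bar E(q)),$$
$$\mu'r\ge\varphi(q)-2\xi\qquad(q\text{ near}).$$

If no matrix is near, apply Condition (A) to $p$. Otherwise choose a near $q'$ such that $\varphi(q')\ge\varphi(q)-\xi$ for every near $q$. By Lemma 2.4(ii), $\bar q'$ is a local model on $C$ within distance $\xi<\eta$ of $p$. So its support is contained in that of $p$, and $\bar q'\ll q$ for every relevant $q$. Apply Condition (A) to $\bar q'$, and move the resulting vector by at most $\xi$ into $\operatorname{Inv}(p)$. This proves the claim.

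Put $\mu=(1-\xi)\mu'+\xi\bar\mu_p$. For every relevant $q$ we obtain
$$I(\mu,p\|q)\ge\theta_k(q,E)-\eta\qquad(C\subset E\subsetneq\bar E(q)),\tag{3.3}$$
$$I(\mu,p\|q)\ge s\,(\varphi(q)-\eta-\mu r).\tag{3.4}$$
Indeed, (3.3) follows from $\xi\theta_k\le\eta/3$. If $q$ is near, then $\mu r\ge\varphi(q)-3\xi$, so the right side of (3.4) is nonpositive. If $q$ is not near, the left side is at least $\xi c=s$, and the right side is at most $s$.

*Step 2: one block.* Let $G$ consist of the kernels
$$e^{\theta_k(q,E)-\eta}\,q^E_{ij}(a)\qquad\text{and}\qquad e^{s(\varphi(q)-\eta-r(i,a))}\,q^{\bar E(q)}_{ij}(a),$$
where $q\in\mathcal D_k$ and $\emptyset\ne E\subsetneq\bar E(q)$. Their positive entries are bounded above and away from zero. Inequalities (3.3) and (3.4) are exactly (3.1) for this family.

Lemma 3.1 gives $T_k$ and $\pi^{(k)}$ with $W_{T_k}(g|\pi^{(k)})\le e^{s\eta T_k}$ for all $g\in G$. Since $s\le1$, the kernels of the first kind give
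$$W_{T_k}(q^E|\pi^{(k)})\le e^{-(\theta_k(q,E)-2/k)T_k}.\tag{3.5}$$
For the second kind, Jensen's inequality gives
$$\mathbb E_{\pi^{(k)}}\Big(\sum_{t<T_k}r(X_t,\Delta_t)\,\Big|\,X_0=i,q\Big)\ge(\varphi(q)-2/k)T_k\qquad(i\in\bar E(q)).\tag{3.6}$$

*Step 3: concatenation.* For $k=1,2,\dots$ in turn, run $kT_{k+1}$ blocks of length $T_k$. In each block, start $\pi^{(k)}$ afresh from the current state. The unfinished block at time $t$ then has length $o(t)$.

Each $q\in\mathcal D$ belongs to $\mathcal D_k$ for all large $k$. The bounds (3.5) and (3.6) hold conditionally on the past, so the former multiply and the latter add. This proves the theorem. ∎

Taking $\mathcal D=\{q\}$, $\varphi=0$ and $\mu$ maximizing $I(\cdot,p\|q)$, and using Lemma 2.1, we see that $\lambda(q)=\max_\pi\lambda(q|\pi)$. So $\lambda(q)$ is indeed the best exponent for a controller who knows $q$.

For almost every reward function, the theorem also gives an adaptively optimal policy that is fastest for all matrices at once. Suppose the numbers $r(i,a)$ are linearly independent over the rationals. If a local model $p$ has rational entries, the vertices of $\operatorname{Inv}(p)$ are rational, so $\mu r$ has a unique maximizer $\mu_p^*$. Put
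$$\theta^*(q,E)=\inf\{I(\mu_p^*,p\|q):p\text{ a rational local model},\ p\ll q^E\},$$
with $\inf\emptyset=\infty$.

**Corollary 3.1.** *For such rewards, every adaptively optimal policy satisfies $\lambda(q,E|\pi)\le\theta^*(q,E)$. Some adaptively optimal policy attains equality for all $q\in Q^*$ and all $E$.*

*Proof.* Take $\mathcal D=Q^*$ and $\varphi=\psi$. Every local model equals $\bar q$ for some $q\in Q^*$: send the remaining states into its class. For rational $p$, Condition (A) therefore forces $\mu=\mu_p^*$, which gives the inequality.

For an arbitrary local model $p$, choose rational $p_k\to p$ with the same support, such that $\mu_{p_k}^*$ converges to some $\mu\in\operatorname{Inv}(p)$. By Lemma 2.4(i), $\mu$ maximizes the reward. By continuity, $I(\mu,p\|q)\ge\theta^*(q,E)$ whenever $p\ll q^E$. Thus Condition (A) holds with $\theta=\theta^*$. ∎

## 4 Sharp constants

We now compare an adaptive controller with one who knows $q$. For $0<\varepsilon\le1$ put
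$$\kappa_\varepsilon(d)=\min\Big\{\frac\varepsilon d,\ \frac1{d+1}\Big\}\quad(d\ge1),\qquad\kappa_\varepsilon(0)=1.$$

**Theorem 4.1.** *There is a policy $\pi^\varepsilon$ such that, for all $q\in Q^*$ and all nonempty $E\subsetneq\bar E(q)$,*
$$\lambda(q,E|\pi^\varepsilon)\ge\kappa_\varepsilon(d(E))\,\lambda(q,E),$$
$$\psi(q|\pi^\varepsilon)\ge\big(1-\bar d\,\kappa_\varepsilon(\bar d)\big)\psi(q)\ge\psi(q)-\varepsilon,$$
*where $\bar d=d(\bar E(q))$. In particular, if every state has $A$ actions and $|\bar E(q)|=m\ge2$, then*
$$\lambda(q|\pi^\varepsilon)\ge\kappa_\varepsilon\big((m-1)(A-1)\big)\lambda(q).$$

*Proof.* We verify Condition (A). Let $p$ be a local model on $C$, and write $d=d(C)$ and $\kappa=\kappa_\varepsilon(d)$. Let $\mu^*$ maximize the reward on $\operatorname{Inv}(p)$, and take $\nu$ from Lemma 2.3. Put
$$\mu=\big(1-(d+1)\kappa\big)\mu^*+(d+1)\kappa\,\nu\in\operatorname{Inv}(p).$$
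Then $\mu\ge(1-d\kappa)\mu^*$, which gives the reward requirement by Lemma 1.1(i).

Also $\mu\ge\kappa\mu'$ for every $\mu'\in\operatorname{Inv}(p)$. If $p\ll q^E$, then Lemma 2.1(i), applied to every policy, gives
$$I(\mu,p\|q)\ge\kappa\max_{\mu'}I(\mu',p\|q)\ge\kappa\,\lambda(q,E).$$
Finally, $\kappa\ge\kappa_\varepsilon(d(E))$ because $C\subset E$. ∎

As $\varepsilon\to0$, these policies form an asymptotic sequence of nearly optimal adaptive policies in the sense of [11], and each of them finds the pattern exponentially fast. The next theorem treats exact adaptive optimality under a regret budget.

**Theorem 4.2.** *Suppose every state has at least two actions. Let $B$ be a nonnegative, increasing, concave function on $[0,\infty)$ with $B(t)/t\to0$ and $B(t)/\log t\to\infty$. There is one policy $\pi$ such that, for all $q\in Q^*$, $i\in\bar E(q)$ and nonempty $E\subsetneq\bar E(q)$,*
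$$\limsup_{t\to\infty}\frac{R_t(i,q|\pi)}{B(t)}\le1,\qquad\liminf_{t\to\infty}\frac{-\log W_t(q^E|\pi)}{B(t)}\ge\frac{\lambda(q,E)}{d(E)}.$$

*Proof.* For each set $E$, run the policies of Lemma 1.1(ii) with successive horizons $2^{2^l}$, $l\ge0$. Call the result the *base policy* for $E$. Since gaps are nonnegative, its expected gap sum over $t$ steps is $O(\log t)$ whenever $\bar E(q)=E$.

Put $L_n=1+\dots+n$. The $n$-th *exploration block* runs $\pi^1$ of Theorem 4.1 afresh for $n$ steps. It starts at the first time $t$ at which the preceding block is complete and
$$L_n\le\big(1+1/d(E_t)\big)B(t).$$
Outside these blocks, use the base policy for $E_t$, starting a new copy whenever $E_t$ has grown. A copy interrupted by a block is suspended. After the block, choose actions uniformly until the state of suspension recurs, and then resume the copy. Exploration blocks also take priority over these return phases.

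For the second assertion, put $t'=t-\lceil2B(t)\rceil$, and let $n(t)$ be the largest $n$ with $L_n\le(1+1/d(E))B(t')$. On the event $E_t\subset E$, all of the first $n(t)$ blocks are due from time $t'$ to time $t$. Their total length is at most $2B(t)$, so they are complete by time $t$. Conditioning at the start of each block gives
$$W_t(q^E|\pi)\le\prod_{n\le n(t)}W_n(q^E|\pi^1).$$
By concavity, $B(t')\sim B(t)$, so $L_{n(t)}\sim(1+1/d(E))B(t)$. The assertion now follows from $\lambda(q,E|\pi^1)\ge\lambda(q,E)/(d(E)+1)$. Together with (1.4) and $B(t)/\log t\to\infty$, it also implies $\mathbb E\sigma<\infty$.

For the regret, write $\bar d=d(\bar E(q))$ and split the expected gap sum up to time $t$ into four parts.

- The steps before $\sigma$, together with the rest of any block then in progress, number at most $2\sigma$. They contribute $O(1)$.
- A block starting in $[\sigma,t)$ has $L_n\le(1+1/\bar d)B(t)$. By Theorem 4.1, the expected gap sum of the whole $n$-th block is at most $n\bar d/(\bar d+1)+o(n)$. These blocks contribute at most $(1+o(1))B(t)$.
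- There are $O(\sqrt{B(t)})$ return phases. Each has bounded expected length, since uniform actions give an irreducible chain on $\bar E(q)$.
- The last copy of the base policy observes a trajectory with the same law as an uninterrupted one. It contributes $O(\log t)$.

Lemma 1.1(i) completes the proof. ∎

For instance, when $N\ge2$, a regret of order $t^{1-1/N}$ suffices for $P(\sigma>t)\le\exp(-c\,t^{1-1/N})$ for large $t$, with $c=c(q)>0$. This regret has the order of the total exploration probability in the experiment of [11], for which (1.1) gives only a power of $t$.

The constants in both theorems are best possible. As in the lower bound of [12], the example hides a rare transition in one of several places.

**Theorem 4.3.** *Let $A(i)=\{1,\dots,A\}$ with $A\ge2$, and let $r(i,1)=1$ and $r(i,a)=0$ for $a\ge2$. Let $2\le m\le N$, $d=(m-1)(A-1)$ and $0<\delta\le1/(2m)$. There are $\hat q,q^0,\dots,q^d\in Q^*$ with $\bar E(\hat q)=\{1,\dots,m-1\}$ and*
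$$\bar E(q^k)=\{1,\dots,m\},\qquad\lambda(q^k)=\lambda_0:=-\log(1-\delta),\qquad D(q^k)\le m+1/\delta,$$
*such that, for every policy $\pi$ and every $t$,*
$$\max_kP_\pi(\sigma>t\mid X_0=1,q^k)\ge\exp\Big(-\lambda_0\min\Big\{\frac{R_t(1,\hat q|\pi)}d,\ \frac t{d+1}\Big\}\Big).\tag{4.1}$$
*Consequently:*

(i) *If $\psi(\hat q|\pi)\ge\psi(\hat q)-\varepsilon$, then $\lambda(q^k|\pi)\le\kappa_\varepsilon(d)\lambda(q^k)$ for some $k$. For $\varepsilon=1$ this applies to every policy.*

(ii) *If $B$ is as in Theorem 4.2 and $\limsup_tR_t(1,\hat q|\pi)/B(t)\le1$, then for some $k$,*
$$\liminf_{t\to\infty}\frac{-\log P_\pi(\sigma>t\mid X_0=1,q^k)}{B(t)}\le\frac{\lambda(q^k)}d.$$

*Proof.* Put $C=\{1,\dots,m-1\}$. Under $\hat q$, action 1 moves cyclically through $C$, every other action at a state of $C$ stays put, and all states outside $C$ move to 1. Thus $\psi(\hat q)=1$.

Partition the state-action pairs of $C$ into $Z_0=\{(i,1):i\in C\}$ and $d$ singletons $Z_1,\dots,Z_d$. To obtain $q^k$, let each pair in $Z_k$ move to $m$ with probability $\delta$ and as under $\hat q$ otherwise.

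No step leaves $C$ with probability greater than $\delta$. On the other hand, a controller who knows $k$ can use only pairs in $Z_k$ after at most $m$ steps. Hence $\lambda(q^k,C)=\lambda_0$, and state $m$ can be reached in expected time at most $m+1/\delta$.

Every other proper subset of $\{1,\dots,m\}$ omits some $j\in C$. Under the constant action 1, the probability of missing $j$ for $m$ steps is at most
$$m\delta\le\tfrac12\le(1-\delta)^m.$$
So these subsets have exponent at least $\lambda_0$, and $j$ is reached in expected time at most $2m\le1/\delta$. This proves the claims about $\lambda(q^k)$ and $D(q^k)$.

Let $N_t(k)$ count the uses of $Z_k$ in the first $t$ steps, and let $\hat{\mathbb E}$ denote expectation under $\pi$ and $\hat q$ from state 1. Comparing path probabilities and using Jensen's inequality,
$$P_\pi(E_t\subset C\mid X_0=1,q^k)=\hat{\mathbb E}(1-\delta)^{N_t(k)}\ge e^{-\lambda_0\hat{\mathbb E}N_t(k)}.$$
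Moreover,
$$\sum_{k=0}^d\hat{\mathbb E}N_t(k)=t,\qquad\sum_{k=1}^d\hat{\mathbb E}N_t(k)=R_t(1,\hat q|\pi).$$
This proves (4.1). Some index $k$ attains the maximum for infinitely many $t$, which gives (i) and (ii). ∎

For $m<N$, all these matrices belong to the class $Q^*(i_0)$ of [11] with $i_0=1$.

Theorems 4.1 and 4.3 and (1.4) also give the worst case for a prescribed diameter. Consider all matrices with $A\ge2$ actions per state, a class of $m\ge2$ states and diameter at most $D$, where $D\ge3m$. The best exponent that one policy can guarantee on all of them lies between
$$\frac{-\log(1-1/D)}{(m-1)(A-1)+1}\qquad\text{and}\qquad\frac{-\log(1-1/(D-m))}{(m-1)(A-1)+1}.$$
The ratio of these two bounds tends to one as $D/m\to\infty$.

## 5 A numerical example

We finally apply Theorem 4.1 to the transition matrix in Table 4.1 of [11]. Its class is $\bar E(q)=\{2,3,5,6\}$. State 5 has three actions and the other states have two.

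It suffices to consider the four subsets of size three. For each, Table 5.1 lists a stationary rule and the spectral radius $\rho$ of its transition matrix restricted to $E$. By (1.3), $\lambda(q,E)\ge-\log\rho$.

**Table 5.1:** Exponents guaranteed for $\pi^1$.

| $E$ | actions | $\rho$ | $d(E)$ | $-\log\rho/(d(E)+1)$ |
|---|---|---|---|---|
| $\{3,5,6\}$ | $(2,2,1)$ | $1/2$ | 4 | 0.139 |
| $\{2,5,6\}$ | $(2,2,1)$ | $1/4$ | 4 | 0.277 |
| $\{2,3,6\}$ | $(2,1,1)$ | $2/5$ | 3 | 0.229 |
| $\{2,3,5\}$ | $(2,2,1)$ | $1/\sqrt2$ | 4 | 0.069 |

For the last set, the positive vector $u=(2,\sqrt2,1+\sqrt2)$ satisfies $U_{q^E}u=u/\sqrt2$. Hence $\lambda(q)=\frac12\log2$ exactly. Without knowing $q$, the policy $\pi^1$ achieves
$$P(\sigma>t)\le2^{-t/10+o(t)}.$$
By comparison, the exponent guaranteed by (1.1), with $N=6$, $\delta=1/4$ and even the largest possible floor $\varepsilon_t\equiv1/3$, is $12^{-6}/6\approx5.6\times10^{-8}$.
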